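# The Price of Decentralization in Context-Aware Multi-Agent Coordination with a Single Team Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many cooperative tasks, each agent acts on a private context and the team utility is a sum of monotone functions of a few individual scores. Existing regret bounds for this model assume that every score is observed and that the utility is known. We study the case in which only one noisy team reward is observed. Let there be $n$ agents with $K$ actions each, $d$-dimensional contexts, and groups of size at most $w$. First, we show that independent learners, which never communicate and know neither the utility nor the groups, achieve regret $\tilde O(T^{(d+1)/(d+2)})$ with polynomial dependence on $n$. Second, we prove that they are minimax optimal among all communication-free algorithms on every coordination graph. The rate is governed by the matching numbers of the graph. Third, we determine what centralization is worth. On a class of regular graphs of degree $D$ that includes all regular pairwise graphs, it reduces the sample complexity by the factor $\max\{1,K^{w-1}/D\}$ and by no more. On dense graphs of this class, a central learner that sees all contexts and actions and knows the utility therefore cannot beat independent learners. These results are tight for adaptively chosen contexts, up to logarithms and factors depending on $w$ and $d$.

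**Keywords:** Multi-agent contextual bandit · Team reward · Independent learning · Loose couplings · Minimax regret.

## 1 Introduction

Cooperating agents are often judged only as a team. Each agent sees its own situation and acts, and all of them receive the same number in return. Learning from this number is difficult for two reasons. First, it does not say which agent was responsible. Second, a good action may have no effect unless several teammates act well in the same round.

Lin, He and An [12] proposed a model with useful structure. Each agent has a score that is Lipschitz in its own context, and the global utility is a sum of monotone local utilities of these scores. Their algorithm MACUCB has regret $\tilde O(T^{(d+1)/(d+2)})$. However, it observes all individual scores, queries an oracle for the utilities, and runs variable elimination on the coordination graph. The same monotone structure underlies QMIX [15], which learns from the team reward alone through centralized training. Independent learners are often competitive with such methods in experiments [16]. This raises two questions. Is the structure enough to learn from the team reward? If so, how much does centralization help?

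Regret bounds for bandits on coordination graphs [3, 8] use local rewards and have no contexts. When the reward is common and there are no private contexts, every agent can simulate a central learner [4]; see [13] for common rewards with Lipschitz action spaces. Private contexts rule out this simulation. Closest to our upper bound are rank-one bandits [9] and factored bandits [18], which compare the actions of one coordinate while the others are randomized. The former assume a product form. The latter require the best action to win by a positive margin whatever the others play, which fails when the utility is a minimum. Li, Lai and Wang [11] give global guarantees for independent gradient learners under conditions that they verify for a single rewarding joint action and for a positive dominance margin. None of these three works has contexts or proves a separation between centralized and decentralized learners.

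We answer both questions. For contexts in $[0,1]^d$ and an $L$-Lipschitz utility, the minimax regret has the form

$$\tilde\Theta\Big(L^{\frac d{d+2}}\,\Gamma^{\frac1{d+2}}\,T^{\frac{d+1}{d+2}}\Big),$$

so the number of rounds needed for a given average regret is proportional to $\Gamma$. Let $\nu_s$ be the largest number of disjoint sets of $s$ agents, each contained in a group. Balanced graphs, defined in Section 3, include all regular pairwise graphs.

| Learners | Graph | $\Gamma$ |
|---|---|---|
| Decentralized | arbitrary | $\max_s \nu_s^2K^{2s-1}$ |
| Decentralized | balanced, degree $D$ | $n^2K^{2w-1}$ |
| Centralized | balanced, degree $D$ | $n^2K^w\min\{D,K^{w-1}\}$ |

Our contributions are as follows. First, we show that independent elimination keeps the exponent of $T$ in [12] without scores, oracle or communication. Second, we prove a matching lower bound for every graph, even for agents with shared randomness. Third, we prove matching bounds for centralized learners, whose advantage disappears at degree $K^{w-1}$. Both lower bounds use an environment that withdraws the contexts about which the learner has learned something. This device is inspired by the density-restoring partitions of communication complexity [7]. Finally, we give lower bounds for contexts fixed in advance. For decentralized learners they lose one factor $K$ in $\Gamma$, and we do not close this gap.

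## 2 Motivation Scenario

Consider the cloudlet rental problem of [12]. Each cloudlet chooses a number of machines from its local demand pattern, and a region is only as good as its worst cloudlet. Suppose now that the provider measures a single service-wide figure, such as revenue.

The following informal calculation explains the table. Take a region with $w$ cloudlets, each having one good option out of $K$. The reward rises by $\Delta$ only when all of them choose well. A coordinator can test the $K^w$ combinations in about $K^w/\Delta^2$ rounds. A cloudlet that cannot see its partners finds the effect of its good option diluted to $\Delta K^{-(w-1)}$, so it needs about $K^{2w-1}/\Delta^2$ rounds. If each cloudlet serves many overlapping regions, their contributions average out, and the coordinator faces the same dilution.

This calculation is not a lower bound. A team could learn a few good options first and use them to amplify the signal for the rest. Controlling such strategies is the main task of Section 6.

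## 3 Problem Description

The interaction lasts $T$ rounds and has the following components.

- There are $n$ agents, each with action set $[K]$, where $K\ge2$.
- Each agent's context lies in a compact metric space $(\mathcal X,\rho)$ of diameter 1. For $r\in(0,1]$, an *$r$-net* is a largest set of points at mutual distance at least $r$. Its size is $N_r\ge2$, and every context is within $r$ of a net point.
- Agent $i$ has an unknown score function $\mu_i:[K]\times\mathcal X\to[0,1]$.
- The coordination graph $G$ is a family of nonempty *groups* of at most $w$ agents. Every agent lies in some group.
- The global utility is $\mathcal F(z)=\sum_{C\in G}f^C(z_C)\in[0,1]$, where $z\in[0,1]^n$ is the vector of scores.

As in the first of the two structural properties in [12], actions affect the utility only through the scores. We make three assumptions, which follow from those of [12].

**Lipschitz Score Functions** $|\mu_i(a,x)-\mu_i(a,x')|\le\rho(x,x')$.

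**Lipschitz Utility Function** $|\mathcal F(z)-\mathcal F(z')|\le L\|z-z'\|_\infty$.

**Monotonic Utility Functions** Every $f^C$ is non-decreasing in each coordinate.

In round $t$, the environment chooses contexts $x_{1,t},\dots,x_{n,t}$. It may use its own randomness and everything from earlier rounds, including past coin tosses. A fresh random coin $\omega_t$ is then drawn and a joint action $\mathbf a_t$ is played. The only feedback is a reward $R_t\in[0,1]$ with conditional mean $u_t(\mathbf a_t)$, where

$$u_t(\mathbf a)=\mathcal F\big(\mu_1(a_1,x_{1,t}),\dots,\mu_n(a_n,x_{n,t})\big).$$

The regret is

$$Reg_T=\mathbb E\sum_{t=1}^T\Big(\max_{\mathbf a}u_t(\mathbf a)-u_t(\mathbf a_t)\Big).$$

A *centralized* algorithm chooses $\mathbf a_t$ from all contexts, coins and rewards so far. In a *decentralized* algorithm, agent $i$ chooses its action from its own contexts, the coins and the rewards. Coins are shared, which includes private randomization as a special case. The minimax regret of a graph is the infimum over algorithms of the supremum over scores, utilities and environments.

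With $\nu_s$ as in Section 1, define

$$\Gamma_{\rm dec}=\max_{1\le s\le w}\nu_s^2K^{2s-1}\le n^2K^{2w-1}.$$

We call $G$ *balanced of degree $D$* if all groups have size $w\ge2$, every agent lies in exactly $D$ groups, and one of the following holds:

1. Any two groups share at most one agent.
2. Every $w$-subset of a connected component is a group.

For such a graph, define $\Gamma_{\rm cen}=n^2K^w\min\{D,K^{w-1}\}$. There are $nD/w$ groups and each meets at most $wD$ groups. Hence $\nu_w\ge n/w^2$, and $\Gamma_{\rm dec}$ is within a factor $w^4$ of $n^2K^{2w-1}$.

## 4 Algorithms

Both algorithms take a scale $r$. They fix an $r$-net of size $N=N_r$ and assign each context to a nearest net point. This divides $\mathcal X$ into *cells*.

### 4.1 Description of MACE

Multi-Agent Contextual Elimination (MACE) combines binning [14, 17] with elimination under randomized comparisons [1, 9, 18]. The ingredients are standard. What is new is that they are optimal for the team. Put

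$$B=\lceil T/N\rceil,\qquad \iota=\ln(2nKT^2),\qquad \beta=\sqrt{2KB\iota}+K\iota .$$

Each agent divides its visits to each cell into consecutive *sessions* of $B$ visits. The last session of a cell may be shorter. An agent therefore has at most $2N$ sessions.

**Algorithm 1: MACE, for one agent and one session**

1. Set $A=[K]$ and $\hat Y(a)=0$ for all $a$.
2. At each visit, play a uniformly random $a\in A$, using private randomness.
3. Observe $R_t$ and add $|A|R_t$ to $\hat Y(a)$.
4. Remove every $a'\in A$ with $\hat Y(a')<\max_{a''\in A}\hat Y(a'')-4\beta$, and return to step 2.

After locating the cell, a round takes $O(K)$ operations per agent. The algorithm uses neither $\mathcal F$ nor $G$. Only the tuning of $r$ depends on $L$ and $\Gamma_{\rm dec}$.

### 4.2 Description of MACEW

The centralized algorithm, Multi-Agent Contextual Exponential Weights (MACEW), is EXP4 [2] with the estimator used for linear bandits [5].

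Let $M=\sum_{C\in G}K^{|C|}$, and let $\psi(\mathbf a)\in\{0,1\}^M$ indicate the local joint action of each group. Then $u_t$ is linear in $\psi$. For a distribution $p$ on joint actions, write $Q(p)=\mathbb E_p[\psi\psi^\top]$, with inverses taken on the span of the features. By the Kiefer–Wolfowitz theorem [10], some distribution $\lambda$ satisfies $\psi(\mathbf a)^\top Q(\lambda)^{-1}\psi(\mathbf a)\le M$ for all $\mathbf a$.

Let $\Pi$ be the set of policies that assign an action to each pair of an agent and a cell. Thus $\ln|\Pi|=nN\ln K$. Put $\eta=\sqrt{\ln|\Pi|/(3MT)}$. If $\eta M>1/2$, the algorithm plays arbitrarily.

**Algorithm 2: MACEW, round $t$**

1. Weight each $\pi\in\Pi$ by $\exp\big(\eta\sum_{\tau<t}\hat u_\tau(\pi(\mathbf x_\tau))\big)$. Let $p_t$ be the resulting law of $\pi(\mathbf x_t)$.
2. Draw $\mathbf a_t$ from $\tilde p_t=(1-\eta M)p_t+\eta M\lambda$.
3. Set $\hat u_t(\mathbf a)=R_t\,\psi(\mathbf a)^\top Q(\tilde p_t)^{-1}\psi(\mathbf a_t)$.

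MACEW is not computationally efficient. Its role is to establish the statistical value of centralization.

### 4.3 Extensions

The analysis below treats the utility one round at a time. Both upper bounds therefore hold if the environment chooses new local utilities $f_t^C$ together with the contexts, subject to the same assumptions. This covers mixing functions that depend on a global state hidden from the agents.

## 5 Regret Analysis

**Theorem 1.** *For every graph and every $r\in(0,1]$, MACE satisfies*

$$Reg_T\le 1+6LrT+42\,w^2(1+\ln K)\sqrt{\Gamma_{\rm dec}N_rT\iota}.$$

**Theorem 2.** *For every graph and every $r\in(0,1]$, MACEW satisfies*

$$Reg_T\le 2LrT+4\sqrt{nMN_rT\ln K}.$$

We begin with MACE. Let $A_{i,t}$ be the active set of agent $i$ in round $t$. Let $y_{i,t}(a)$ be the mean of $u_t$ when $i$ plays $a$ and the others play independently and uniformly on their active sets. Within a session, let $Y_t(a)$ be the sum of $y_{i,\tau}(a)$ over its rounds $\tau\le t$ in which $a$ is active. The **good event** is that $|\hat Y_t(a)-Y_t(a)|\le\beta$ for all agents, sessions, actions and rounds.

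**Lemma 1.** *The good event has probability at least $1-1/T$.*

*Proof of Lemma 1.* Freedman's inequality [6] implies the following. A martingale that starts at zero, has increments bounded by $K$ in absolute value, and has total conditional variance at most $v$ ever exceeds $\sqrt{2v\iota}+K\iota$ in absolute value with probability at most $2e^{-\iota}$.

Number each agent's sessions in order of opening. For a fixed agent, session and action, $\hat Y_t(a)-Y_t(a)$ is such a martingale with $v=KB$. There are at most $nTK$ triples, and a union bound finishes the proof. □

Consider a session of agent $i$ in the cell of the net point $o$. Put $g(a)=\max_{a'}\mu_i(a',o)-\mu_i(a,o)$, and call $a$ *bad* if $g(a)\ge4r$. Say that $a$ *dominates* $a'$ if $g(a')\ge g(a)+2r$. Then $a$ scores at least as much as $a'$ throughout the cell. By monotonicity, $y_{i,t}(a)\ge y_{i,t}(a')$ in every round of the session.

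The best action at $o$ can be eliminated, because the ranking of actions varies within the cell. The next lemma shows that such losses do not accumulate.

**Lemma 2.** *On the good event, each session has a guide action $a^\circ$ with $g(a^\circ)<2r$ that is active whenever a bad action is active. Moreover, the quantities*

$$\epsilon_{i,t}=\frac1{|A_{i,t}|}\sum_{\text{bad }a\in A_{i,t}}\big(y_{i,t}(a^\circ)-y_{i,t}(a)\big)$$

*sum to at most $7\beta(1+\ln K)$ over the session.*

*Proof of Lemma 2.* Let $g(a^*)=0$. If $a^*$ is never removed, take $a^\circ=a^*$. Otherwise, suppose it is removed after round $\tau$, and let $a^\circ$ be the leader at that time. Then $Y_\tau(a^\circ)-Y_\tau(a^*)>2\beta$. So $a^*$ does not dominate $a^\circ$, which means $g(a^\circ)<2r$. Both actions dominate every bad action.

If $a^\circ$ and a bad action $a$ are active in a round $t\ge\tau$ of the session, then

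$$Y_t(a^\circ)-Y_t(a)\ge Y_\tau(a^\circ)-Y_\tau(a)\ge Y_\tau(a^\circ)-Y_\tau(a^*)>2\beta .$$

Hence $\hat Y_t(a)<\hat Y_t(a^\circ)$, and $a$ is removed no later than $a^\circ$.

For the second claim, fix a bad action $a$. At the start of its last active round, $\hat Y(a^\circ)-\hat Y(a)\le4\beta$. The nonnegative differences $y_{i,t}(a^\circ)-y_{i,t}(a)$ therefore sum to at most $6\beta+1\le7\beta$ over its active rounds. List the bad actions from the longest-lived to the shortest-lived. While the $j$-th is active, $|A_{i,t}|\ge j$. The claim follows from $\sum_{j\le K}1/j\le1+\ln K$. □

We now pass from single agents to the team. Let $\bar u_t$ be the average of $u_t$ over $\prod_iA_{i,t}$.

**Lemma 3.** *There are integers $\sigma_i$, depending only on $G$, such that $\sum_iK^{\sigma_i}\le w^2\sqrt{\Gamma_{\rm dec}/K}$ and, on the good event,*

$$\max_{\mathbf a}u_t(\mathbf a)-\bar u_t\le 6Lr+\sum_iK^{\sigma_i}\epsilon_{i,t}\qquad\text{for all }t.$$

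*Proof of Lemma 3.* For $s=w,w-1,\dots,1$, take a maximal family of disjoint $s$-sets, each contained in a group and consisting of agents not yet taken. Let $\Lambda_s$ be its union. These sets partition the agents, and $|\Lambda_s|\le s\nu_s$. Put $\sigma_i=s-1$ for $i\in\Lambda_s$. Then

$$\sum_iK^{\sigma_i}\le\sum_ss\nu_sK^{s-1}\le w^2\sqrt{\Gamma_{\rm dec}/K}.$$

Number the agents in the order $\Lambda_1,\dots,\Lambda_w$. By maximality, a group has at most $s$ members in $\Lambda_1\cup\dots\cup\Lambda_s$. So in any group containing $i$, at most $\sigma_i$ members precede $i$.

Fix a run in the good event and a round $t$. Let $\phi_i$ replace a bad action of agent $i$ by its current guide and leave other actions unchanged. By Lemma 2, $\phi_i$ maps $A_{i,t}$ into itself and never lowers the score.

Let $\mathbf a$ be an auxiliary uniform element of $\prod_iA_{i,t}$. Obtain $\mathbf a^{(i)}$ by applying $\phi_1,\dots,\phi_i$ to its first $i$ coordinates. No coordinate of $\mathbf a^{(n)}$ is bad, so each has score within $6r$ of the best at the current context. Thus

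$$\max u_t-u_t(\mathbf a^{(n)})\le6Lr. \tag{1}$$

For a group $C\ni i$, let $\xi_{i,C}(\mathbf a')$ be the increase in $f^C$ when coordinate $i$ of the joint action $\mathbf a'$ is replaced by its image under $\phi_i$. This function is nonnegative and depends only on $\mathbf a'_C$. The law of $\mathbf a^{(i-1)}_C$ has density at most $K^{\sigma_i}$ with respect to the law of $\mathbf a_C$, since each modified coordinate contributes a factor of at most $K$. Therefore

$$\mathbb E\big[u_t(\mathbf a^{(i)})-u_t(\mathbf a^{(i-1)})\big]=\sum_{C\ni i}\mathbb E\,\xi_{i,C}(\mathbf a^{(i-1)})\le K^{\sigma_i}\sum_{C\ni i}\mathbb E\,\xi_{i,C}(\mathbf a)=K^{\sigma_i}\epsilon_{i,t}.$$

Sum over $i$ and add Eq. (1). □

*Proof of Theorem 1.* If $T<NK\iota$, the bound exceeds $T$, because $\Gamma_{\rm dec}\ge K$. Otherwise $B\le2T/N$ and $\beta\le3\sqrt{KT\iota/N}$. We have $Reg_T=\mathbb E\sum_t(\max u_t-\bar u_t)$, and each agent has at most $2N$ sessions. Lemmas 1 to 3 give

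$$Reg_T\le1+6LrT+w^2\sqrt{\Gamma_{\rm dec}/K}\cdot2N\cdot7\beta(1+\ln K).$$

Substituting the bound on $\beta$ proves the theorem. □

*Proof of Theorem 2.* If $\eta M>1/2$, the bound exceeds $T$. Otherwise, $\hat u_t$ is conditionally unbiased for $u_t$. Since $Q(\tilde p_t)\succeq\eta MQ(\lambda)$, we have $|\eta\hat u_t|\le1$. Since $Q(\tilde p_t)\succeq Q(p_t)/2$, we have

$$\mathbb E\langle p_t,\hat u_t^2\rangle\le\mathbb E\operatorname{tr}\big(Q(p_t)Q(\tilde p_t)^{-1}\big)\le2M.$$

Apply $e^x\le1+x+x^2$ for $|x|\le1$ to the total weight. For every $\pi\in\Pi$, this gives

$$\sum_t\big(\hat u_t(\pi(\mathbf x_t))-\langle p_t,\hat u_t\rangle\big)\le\frac{\ln|\Pi|}\eta+\eta\sum_t\langle p_t,\hat u_t^2\rangle .$$

Take the policy that plays a best action of each net point. It loses at most $2Lr$ per round, and mixing with $\lambda$ loses at most $\eta M$. Hence $Reg_T\le2LrT+\ln|\Pi|/\eta+3\eta MT$, which proves the claim. □

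## 6 Lower Bounds

Below, $c_0>0$ is an absolute constant. In both theorems the utility is fixed and may be revealed to the algorithm. It is built from minima, like the utility in the experiments of [12].

**Theorem 3.** *Let $G$ be any graph, and let $N_r>4w^2K$. Every decentralized algorithm has an instance with*

$$Reg_T\ge c_0\min\Big\{T,\ LrT,\ w^{-1}\sqrt{\Gamma_{\rm dec}N_rT}\Big\}.$$

**Theorem 4.** *Let $\mathcal E$ be a nonempty family of nonempty sets, each contained in a group. Put*

$$\kappa=\max_i\sum_{C,C'\in\mathcal E:\ i\in C\cap C'}K^{-|C\cup C'|},\qquad\Gamma(\mathcal E)=|\mathcal E|^2/\kappa .$$

*For every $r\in(0,1]$, every centralized algorithm has an instance with*

$$Reg_T\ge c_0\min\Big\{T,\ LrT,\ e^{-3w}\sqrt{\Gamma(\mathcal E)N_rT}\Big\}.$$

### 6.1 The Audit Lemma

Our environments follow the posterior law of the good actions. When a guess becomes too likely, an *auditor* tests it. If the guess is correct, the contexts involved are withdrawn. Tests leak information, but the next lemma shows that the withdrawn coordinates more than pay for the leak.

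Let $b$ be uniform on $[K]^k$, and let the side information $O$ be independent of $b$. A record $V_j=(W_1,\dots,W_j)$ grows for a fixed number $S$ of steps. All coordinates start *live*. The record $V_{j-1}$ determines which of two types step $j$ has.

- In an *observation*, $W_j$ is an arbitrary random variable.
- In a *question*, $V_{j-1}$ selects a nonempty set $J$ of live coordinates, a vector $c\in[K]^J$, and an event $E$ depending only on $O$, such that
$$\Pr(b_J=c\mid V_{j-1},E)>e^2K^{-|J|}. \tag{2}$$
The answer $W_j$ is *yes* if $E$ occurs and $b_J=c$, and *no* otherwise. After a yes, the coordinates in $J$ are *retired*.

Let $I_j$ be the mutual information of $b$ and $W_j$ under the conditional law given $(V_{j-1},O)$. Let $\mathcal I$ be the expected sum of $I_j$ over the observations only.

**Lemma 4.** *The expected number of yes answers is at most $\mathcal I$. Moreover, every guess $\hat b$ computed from $V_S$ and independent randomness satisfies*

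$$\frac1k\sum_{\ell=1}^k\Pr(\ell\text{ is live and }\hat b_\ell=b_\ell)\le\frac1K+\sqrt{\frac{\mathcal I}{2k}}.$$

*Proof of Lemma 4.* Let $Z_{\rm yes}$ count the yes answers and $Z_{\rm ret}$ the retired coordinates. Fix $V_{j-1}$ such that step $j$ is a question, and let $p$ be the probability in Eq. (2). The binary entropy satisfies

$$h(p)\le p\ln(e/p)\le p(|J|\ln K-1).$$

The information $I_j$ is at most the conditional entropy of the answer, which vanishes outside $E$. By concavity of $h$,

$$\mathbb E[I_j\mid V_{j-1}]\le\Pr(E\mid V_{j-1})\,h(p)\le\Pr(\text{yes}\mid V_{j-1})\,(|J|\ln K-1).$$

The chain rule now gives

$$I(b;V_S\mid O)\le\mathcal I+\mathbb E[Z_{\rm ret}]\ln K-\mathbb E[Z_{\rm yes}].$$

Let $\mathrm{KL}_\ell$ be the divergence of the law of $b_\ell$ given $V_S$ from the uniform law. It equals $\ln K$ when $\ell$ is retired. Independence of $b$ and $O$, and subadditivity of entropy, give

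$$I(b;V_S\mid O)\ge\sum_\ell\big(\ln K-H(b_\ell\mid V_S)\big)=\mathbb E[Z_{\rm ret}]\ln K+\mathbb E\sum_{\ell\text{ live}}\mathrm{KL}_\ell .$$

Hence $\mathbb E[Z_{\rm yes}]+\mathbb E\sum_{\ell\text{ live}}\mathrm{KL}_\ell\le\mathcal I$, which proves the first claim. By Pinsker's inequality, $\Pr(\hat b_\ell=b_\ell\mid V_S)\le1/K+\sqrt{\mathrm{KL}_\ell/2}$. Jensen's inequality gives the second claim. □

### 6.2 The Hard Instances

Fix an $r$-net and call one of its points $o_0$. For each agent $i$ and each other net point $o$, draw an independent uniform *secret* $b_i(o)\in[K]$. Define

$$\mu_i(a,x)=\max\big(\{0\}\cup\{r-\rho(x,o):o\ne o_0,\ b_i(o)=a\}\big).$$

This function is 1-Lipschitz. It vanishes at $o_0$ and equals $r\,\mathbb 1\{a=b_i(o)\}$ at every other net point $o$.

For a family $\mathcal E$ as in Theorem 4 and $0<\Delta\le\min\{1/4,Lr\}$, let

$$\mathcal F(z)=\frac12+\frac{\Delta}{|\mathcal E|}\sum_{C\in\mathcal E}\min\Big\{1,\ \min_{i\in C}\frac{z_i}r\Big\}.$$

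This utility satisfies the assumptions of Section 3. Rewards are Bernoulli, and all contexts are net points. Put $X_{i,t}=1$ if agent $i$ is shown a point other than $o_0$ and plays its secret, and $X_{i,t}=0$ otherwise. The mean reward is then $\frac12+\frac\Delta{|\mathcal E|}\sum_{C\in\mathcal E}\prod_{i\in C}X_{i,t}$.

We will ensure that every agent in a set of $\mathcal E$ satisfies

$$\Pr(x_{i,t}=o_0)\le\frac1{4w},\qquad\Pr(X_{i,t}=1)\le\frac58 . \tag{3}$$

The best joint action then earns each term of $\mathcal F$ with probability at least $3/4$. The algorithm earns it with probability at most $5/8$. So the expected regret of the round is at least $\Delta/8$.

Time is divided into *phases* of $\lfloor\gamma/\Delta^2\rfloor+1$ rounds, where $\gamma$ is chosen below. Apart from $o_0$, each phase uses fresh net points. Suppose the net suffices for $P$ phases, and take $\Delta=\min\{1/4,Lr,\sqrt{P\gamma/T}\}$. The phases then cover the horizon, and Eq. (3) yields

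$$Reg_T\ge\tfrac18\min\big\{T/4,\ LrT,\ \sqrt{P\gamma T}\big\}. \tag{4}$$

This holds on average over the secrets, and hence for some fixed choice of them.

It remains to prove Eq. (3) within one phase. We condition throughout on the history before the phase and on the secrets that the phase does not use. The fresh secrets remain independent and uniform.

We use one standard estimate. Suppose that, given a σ-field containing $(b,V,O)$, the reward $R$ is Bernoulli with mean $\theta+\delta$, where $\theta\in[1/2,3/4]$ is determined by $(V,O)$. Then

$$I(b;R\mid V,O)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(\theta+\delta)\,\|\,\mathrm{Ber}(\theta)\big)\le\mathbb E\frac{\delta^2}{\theta(1-\theta)}\le6\,\mathbb E\delta^2 . \tag{5}$$

The auditors below break ties in a fixed order. Their posteriors refer only to the process already constructed, so they are well defined by induction. A tested guess is either retired or has posterior probability zero, so it is never tested again. Each audit therefore has bounded length, and we pad it to a fixed length with empty observations.

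### 6.3 Proofs of the Lower Bounds

*Proof of Theorem 3.* Let $s$ attain the maximum in $\Gamma_{\rm dec}$. Let $\mathcal E$ consist of $\nu_s$ disjoint $s$-sets, each contained in a group. Agents outside these sets always see $o_0$. A phase uses $k=4w^2K$ fresh net points, which we identify with $[k]$. Thus $P=\lfloor(N_r-1)/k\rfloor\ge N_r/(2k)$. Write $b_i\in[K]^k$ for the fresh secrets of agent $i$.

*(1) The environment.* Each agent $i$ in a set of $\mathcal E$ has its own auditor. In round $t$, an independent uniform index $\ell_{i,t}\in[k]$ is drawn. The agent is shown that point if it is live for $i$, and $o_0$ otherwise.

The record $V^i$ contains the past indices of $i$, the past coins and rewards, and the answers of its own auditor. Before each round, the auditor repeatedly tests whether $(b_i)_J=c$, for any live $J$ with $|J|\le2w$ and any $c$ such that

$$\Pr\big((b_i)_J=c\mid V^i\big)>e^2K^{-|J|}.$$

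It retires $J$ after a yes, and it stops when no such pair remains.

*(2) No agent succeeds often.* The algorithm is decentralized. So $V^i$ and $\omega_t$ determine the action $\pi_{i,t}(\ell)$ that agent $i$ would play at each point $\ell$. Put

$$q_{i,t}=\frac1k\sum_{\ell\text{ live}}\mathbb 1\{\pi_{i,t}(\ell)=b_i(\ell)\}.$$

For an integer $1\le p\le2w$, expand $q_{i,t}^p$ as an average over independent uniform indices $\ell_1,\dots,\ell_p$. The coin $\omega_t$ does not change the posterior, so the stopping condition of the audit applies. Each index repeats an earlier one with conditional probability at most $2w/k$. Hence

$$\mathbb E\,q_{i,t}^p\le e^2\,\mathbb E\,K^{-|\{\ell_1,\dots,\ell_p\}|}\le e^2\Big(\frac1K+\frac{2w}k\Big)^p\le e^3K^{-p}. \tag{6}$$

*(3) Each reward carries little information.* Fix $i\in C\in\mathcal E$. We apply Lemma 4 to $b_i$ and $V^i$, with $E$ the sure event. Let $O$ consist of all coins, all indices of $i$, and the secrets and indices of all agents outside $C$. It is independent of $b_i$.

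The pair $(V^i,O)$ determines the records, contexts and actions of the agents outside $C$. It therefore determines the part $\theta$ of the mean reward that does not come from $C$. In the observation $(\ell_{i,t},\omega_t,R_t)$, only $R_t$ is new.

Condition further on all secrets and the entire past. The current indices of the other members of $C$ are still independent and uniform. So Eq. (5) applies with

$$\delta=\frac\Delta{\nu_s}\,X_{i,t}\prod_{l\in C\setminus\{i\}}q_{l,t}.$$

Average over $\ell_{i,t}$, and then use Hölder's inequality and Eq. (6) with $p=2s-1$. This gives

$$\mathbb E\delta^2=\frac{\Delta^2}{\nu_s^2}\,\mathbb E\Big[q_{i,t}\prod_{l\in C\setminus\{i\}}q_{l,t}^2\Big]\le\frac{e^3\Delta^2}{\nu_s^2K^{2s-1}}=\frac{e^3\Delta^2}{\Gamma_{\rm dec}}.$$

*(4) Conclusion.* Take $\gamma=k\Gamma_{\rm dec}/(192e^3w^2)$. At most $\gamma/\Delta^2$ rewards of the phase precede any of its rounds. So $\mathcal I\le k/(32w^2)$ for the record available just before that round.

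A yes retires at most $2w$ points. Lemma 4 thus gives $\Pr(x_{i,t}=o_0)\le1/(16w)$. With the guess $\hat b=\pi_{i,t}$, it also gives $\Pr(X_{i,t}=1)\le1/2+1/8$. This proves Eq. (3). Since $P\gamma\ge N_r\Gamma_{\rm dec}/(384e^3w^2)$, Eq. (4) completes the proof. □

*Proof of Theorem 4.* A phase uses one fresh net point, so $P=N_r-1\ge N_r/2$. Write $b\in[K]^n$ for the secrets at that point.

*(1) The environment.* There is one auditor. Its record $V$ contains the past coins, rewards and answers. Before each round, it repeatedly finds a set $J$ of live agents and a vector $c$ with

$$\Pr(b_J=c\mid V)>(e^2/K)^{|J|},$$

choosing $|J|$ as small as possible. It tests whether $b_J=c$ and retires $J$ after a yes. It stops when no such pair remains. Live agents are then shown the fresh point, and retired agents are shown $o_0$.

The joint action is determined by $V$ and $\omega_t$. Hence every set $J$ of agents satisfies

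$$\mathbb E\prod_{l\in J}X_{l,t}\le(e^2/K)^{|J|}. \tag{7}$$

*(2) The audit seen from one coordinate.* Fix an agent $i$. We apply Lemma 4 with $k=1$ to the secret $b_i$. Let $O$ consist of the other secrets and all coins.

A test with $i\notin J$ is determined by $(V,O)$. It is therefore an observation with zero information. For a test with $i\in J$, let $E=\{b_{J\setminus\{i\}}=c_{J\setminus\{i\}}\}$. By minimality, $\Pr(E\mid V)\le(e^2/K)^{|J|-1}$. So $\Pr(b_i=c_i\mid V,E)>e^2/K$, and the test is a question in the sense of Eq. (2).

*(3) Each reward carries little information.* The pair $(V,O)$ determines the contribution of all sets that do not contain $i$. So Eq. (5) applies with

$$\delta=\frac\Delta{|\mathcal E|}\sum_{C\in\mathcal E:\,i\in C}\ \prod_{l\in C}X_{l,t}.$$

Expanding the square and using Eq. (7) gives $\mathbb E\delta^2\le e^{4w}\Delta^2/\Gamma(\mathcal E)$.

*(4) Conclusion.* Take $\gamma=\Gamma(\mathcal E)/(192we^{4w})$. Then $\mathcal I\le1/(32w)$ before every round of the phase, and Lemma 4 gives Eq. (3). Eq. (4) and $\sqrt w\le e^w$ complete the proof. □

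### 6.4 Minimax Rates

**Corollary 1.** *Let $\mathcal X=[0,1]^d$ with the maximum metric, and let $L\ge1$. Take $\Gamma=\Gamma_{\rm dec}$ for decentralized algorithms on any graph, or $\Gamma=\Gamma_{\rm cen}$ for centralized algorithms on a balanced graph. Suppose $T$ is large enough that $r=(\Gamma/(L^2T))^{1/(d+2)}$ satisfies $Lr\le1$ and $r^{-d}\ge4w^2K$. Then the minimax regret equals*

$$L^{\frac d{d+2}}\,\Gamma^{\frac1{d+2}}\,T^{\frac{d+1}{d+2}},$$

*up to a factor $\log^{3/2}(nKT)$ and factors depending only on $w$ and $d$. In the decentralized case, these factors are polynomial in $w$.*

*Proof of Corollary 1.* We have $r^{-d}<N_r\le(2/r)^d$, and the displayed rate equals $LrT=\sqrt{\Gamma r^{-d}T}$. Theorems 1 and 3 settle the decentralized case.

On a balanced graph, $nM\le n^2DK^w$ and $\Gamma_{\rm dec}\le n^2K^{2w-1}$. The better of MACE and MACEW therefore gives the centralized upper bound. For the lower bound, apply Theorem 4 with $\mathcal E=G$. Since $|G|=nD/w$, it suffices to show that

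$$\kappa\le\frac{(2e)^wD^2}{K^w\min\{D,K^{w-1}\}}. \tag{8}$$

If any two groups share at most one agent, then $\kappa=DK^{-w}+D(D-1)K^{1-2w}$, and Eq. (8) follows.

Otherwise, the components are complete and have a common size $k$. Put $p=(w-1)/(k-1)$. Fix a group $C\ni i$, and let $C'\ni i$ be a uniformly random group. A set $J\subseteq C\setminus\{i\}$ lies in $C'$ with probability at most $p^{|J|}$. Hence

$$\mathbb E\,K^{|C\cap C'|-1}=\sum_{J\subseteq C\setminus\{i\}}(K-1)^{|J|}\Pr(J\subseteq C')\le(1+Kp)^{w-1}.$$

Thus $\kappa\le D^2K^{1-2w}\,2^{w-1}\max\{1,(Kp)^{w-1}\}$. Finally, $D=\binom{k-1}{w-1}\le(e/p)^{w-1}$, which gives Eq. (8). □

Our last result shows how much of the lower bounds survives without adaptive contexts.

**Corollary 2.** *Suppose the context sequence must be fixed in advance. Theorem 3 still holds with $\Gamma_{\rm dec}$ replaced by $\Gamma_{\rm dec}/(4wK)$. If the connected components of $\mathcal E$ have at most $k'$ agents, Theorem 4 still holds with $\Gamma(\mathcal E)$ replaced by $\Gamma(\mathcal E)/k'$.*

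*Proof of Corollary 2.* Use the same instances without auditors, and divide $\gamma$ by $4wK$ or by $k'$, respectively. The contexts no longer depend on the play.

Fix a component of $\mathcal E$. Couple this run with one in which only that component is audited. The bounds on $\mathcal I$ for its agents used no audits outside the component. They now give $\mathcal I\le1/(32w)$ and $\mathcal I\le1/(32wk')$, respectively.

By Lemma 4 and a union bound over the component, a yes occurs during the phase with probability at most $1/32$. Until then, the two runs agree. In the unaudited run, therefore, $\Pr(X_{i,t}=1)\le5/8+1/32<3/4$, while the best joint action always earns every term of $\mathcal F$. So Eq. (4) holds with the new $\gamma$. Averaging fixes both the secrets and the context sequence. □

On disjoint groups of size $w\ge3$, the separation thus persists for contexts fixed in advance. Up to factors depending on $w$, decentralized learners have $\Gamma\ge n^2K^{2w-2}$, while a centralized learner achieves $n^2K^w$.

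## 7 Conclusion

We have shown that monotone, loosely coupled teams can learn from a single reward at the nonparametric rate of one agent's context space. Independent elimination is minimax optimal among decentralized algorithms on every graph. Its rate depends on group sizes and matching numbers, and treewidth plays no role. On balanced graphs, centralization saves a factor $\max\{1,K^{w-1}/D\}$ in sample complexity, so it is useful only when the couplings are sparse.

Three questions remain open: the exact power of $K$ for contexts fixed in advance, the centralized rate on graphs that are not balanced, and whether the centralized advantage can be attained in polynomial time.
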